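# The Limits of the Distance–Reciprocity Tradeoff: A Tight Routing Bound for Equilibria with Monotone Link Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Chen explained the navigability of social networks through the Distance-Reciprocity Balanced (DRB) game. Players on a $k$-dimensional grid of side $n$ trade the length of their links against the chance of reciprocation, and Kleinberg's network, with $O(\log^2 n)$ greedy routing, is the stable equilibrium. Their players, however, may choose only the exponent of a power law. We let them choose any link probability that is non-increasing in distance. For fixed dimension, a constant number of links per node and bounded tradeoff exponents, we prove that in *every* exact pure Nash equilibrium, uniform or not, every decentralized algorithm needs $\Omega(n^{k/(2k+2)})$ steps. The bound is tight: for identical players we construct an equilibrium in which greedy routing attains it. For uniform equilibria, the lower bound extends to all payoffs that are strictly increasing in distance and reciprocity. With the DRB payoff, a polynomial lower bound for all pure equilibria already holds if players may only mix a power law with a uniform background. Finally, monotonicity cannot simply be dropped: with arbitrary link distributions, identical players have a navigable equilibrium.

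## 1. Introduction

Milgram's letter-forwarding experiment [1967] suggested that strangers are joined by short chains of acquaintances, and that people can find these chains. Watts and Strogatz [1998] accounted for the existence of the chains by combining local links with uniformly random ones. Kleinberg [2000] showed that this combination does not let people find them. On a $k$-dimensional grid of side $n$ with uniform long-range links, decentralized routing needs $\Omega(n^{k/(k+1)})$ steps. If the probability of linking to a node at distance $d$ is instead proportional to $d^{-k}$, greedy routing takes $O(\log^2 n)$ steps. We call a network *navigable* if its expected routing time is polylogarithmic.

Why should people link in this way? Yang and Chen [2018] answered with the *Distance-Reciprocity Balanced (DRB) game*. Each player $u$ picks an exponent $r_u$ and links with probability proportional to $d^{-r_u}$. Its payoff is $D_u^{\alpha_u}P_u$, where $D_u$ is its mean link length and $P_u$ is the probability of reciprocation. For large $n$ the only Nash equilibria are the random network $\mathbf r\equiv0$ and the navigable network $\mathbf r\equiv k$, and only the second withstands collusion and perturbation. Thus navigability arises although no player cares about routing.

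This explanation has two ingredients, the payoff and the restriction to power laws. A natural question is how much the payoff achieves by itself. Would some equilibrium still be navigable if we assumed only that people link to nearer nodes at least as often as to farther ones?

In this paper we answer the question negatively and determine the best routing time that an equilibrium can have. It is not enough to check that Kleinberg's profile ceases to be an equilibrium. Navigability needs links at many length scales, but different players could supply different scales. We therefore have to control all non-uniform equilibria, including those of populations with arbitrarily placed tradeoff exponents.

We first show that each player in equilibrium has a single characteristic radius, beyond which its links are essentially uniform. The main step shows that a large radius anywhere forces large radii throughout the grid. Its proof turns the equilibrium conditions into a random walk that must survive for a long time. If large radii did not spread, this walk would be confined to a half-space, where it cannot survive. It follows that around almost every target, either the scales below $\sqrt n$ or those between $\sqrt n$ and $n$ are missing.

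In summary, our contributions are as follows. All of them concern exact pure equilibria, in fixed dimension and with a constant number of links per node.

- **(a)** With non-increasing link distributions and bounded exponents $\alpha_u$, every equilibrium needs $\Omega(n^{k/(2k+2)})$ routing steps (Theorem 3.4). For identical players, some equilibrium attains this bound (Theorem 3.5). In the plane, the best routing time is thus $\Theta(n^{1/3})$.
- **(b)** For uniform equilibria, no other payoff that is strictly increasing in distance and reciprocity does better (Theorem 4.1).
- **(c)** With bounded exponents, adding one parameter to the power laws, the weight of a uniform background, already makes every equilibrium non-navigable (Theorem 4.2).
- **(d)** If identical players may use completely arbitrary distributions, a navigable equilibrium exists (Theorem 4.3).

These results are consistent with the theorems of Yang and Chen, and they limit how far those theorems can be extended.

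**Additional related work.** Several formation games put path length or routing into the payoff. Even-Dar and Kearns [2006] find a threshold for the diameter of equilibria on a grid with distance-dependent link prices. Gulyás et al. [2012] show that minimizing greedy path length does not produce Kleinberg's network in one dimension. This is the closest negative result we know, and it was one motivation for the DRB payoff. Gulyás et al. [2015], Berger et al. [2025], and Lenzner and Machaira [2026] study players who buy links in order to enable greedy routing. Outside game theory, Clauset and Moore [2003] obtain navigability from rewiring, and Achlioptas and Siminelakis [2015] obtain it from random graphs with a cost budget. We know of no earlier routing bound for DRB equilibria beyond power-law strategies.

We borrow several tools. The step from missing scales to slow routing (Lemma A.1) is Kleinberg's lower-bound argument. Writing a monotone distribution as a mixture of uniform ones goes back to Khintchine. Appendix C uses standard facts about positive definite kernels and gambler's ruin. The power-of-two links in Theorem 4.3 come from Chord [Stoica et al. 2001].

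## 2. Small-World Formation Games

We first describe the model and then give the optimality conditions on which the analysis rests.

### 2.1 Game Formulation with Monotone Link Distributions

**Small-world model.** The players form the torus $V=\mathbb Z_n^k$, with Manhattan distance $d$ and diameter $\Delta=k\lfloor n/2\rfloor$. Nodes at distance one are *neighbors*. Every node has local contacts to all nodes within distance $q_0\ge1$. It also has $q\ge1$ directed long-range links, all drawn independently. Let $b_j$ be the number of nodes at distance $j$ from a given node, and let $B_j=b_1+\dots+b_j$, with $B_0=0$.

**Strategies.** A *kernel* is a sequence $p(1)\ge\dots\ge p(\Delta)\ge0$ with $\sum_j b_jp(j)=1$. Player $u$ chooses a kernel $p_u$, and each of its long-range links ends at $v\ne u$ with probability $p_u(d(u,v))$. A profile is *uniform* if all players choose the same kernel. Yang and Chen allow the kernels $\phi_r(j)\propto j^{-r}$ with $r\in\Sigma=\{0,\gamma,2\gamma,\dots\}$, where $1/\gamma\ge2$ is a fixed integer.

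Let $U_j$ be the uniform distribution on the nodes at distance $1,\dots,j$, and let $\bar d_j$ be its mean distance. Every kernel is a mixture
$$p_u=\sum_{j=1}^{\Delta}w_u(j)\,U_j,\qquad w_u(j)=B_j\big(p_u(j)-p_u(j+1)\big),$$
where $p_u(\Delta+1)=0$. We say that $u$ *uses radius* $j$ if $w_u(j)>0$.

**Objective.** A *decentralized algorithm* passes a message from its holder to one of the holder's contacts. It may know the target, the whole strategy profile, and the links of all nodes that have held the message. It knows no other long-range links. *Greedy routing* always chooses a contact closest to the target.

We say that a class of profiles *needs $\Omega(g(n))$ steps* if for every $\eta>0$ there is $c>0$ with the following property. For all sufficiently large $n$, every profile in the class and every decentralized algorithm, delivery from a uniformly random source to an independent uniformly random target takes more than $c\,g(n)$ steps with probability at least $1-\eta$.

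### 2.2 Distance-Reciprocity Balanced Payoff

In the *monotone DRB game*, all kernels are allowed and the payoff is that of Yang and Chen:
$$\pi_u=D_u^{\alpha_u}P_u,\qquad D_u=\sum_{v\ne u}p_u(d(u,v))\,d(u,v),\qquad P_u=\sum_{v\ne u}p_u(d(u,v))\,p_v(d(u,v)).$$
The exponents are arbitrary subject to $0<\alpha_u\le\bar\alpha$ for a constant $\bar\alpha$. The game is *homogeneous* if they all equal one constant $\alpha$.

Throughout, $n$ is sufficiently large. The letters $c$ and $C$ denote positive constants that may change from line to line and depend only on the fixed model parameters, unless stated otherwise.

The reciprocity that $u$ would obtain from $U_j$ is
$$Q_u(j)=\frac1{B_j}\sum_{0<d(u,v)\le j}p_v(d(u,v))>0.$$
Hence $D_u=\sum_jw_u(j)\bar d_j$ and $P_u=\sum_jw_u(j)Q_u(j)$.

**Lemma 2.1.** *Put $\mu_u=(1+\alpha_u)P_u$ and $\ell_u=(1+\alpha_u)D_u/\alpha_u$. The kernel $p_u$ is a best response if and only if*
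$$Q_u(j)\le\mu_u\,(1-\bar d_j/\ell_u)\quad\text{for all }j,\text{ with equality whenever }u\text{ uses }j.\tag{1}$$
*In that case $\ell_u\ge n/4$.*

*Proof.* The function $\ln\pi_u$ is concave on the simplex of weights $w_u$. Its $j$-th partial derivative is $\alpha_u\bar d_j/D_u+Q_u(j)/P_u$, and the $w_u$-average of these derivatives is $1+\alpha_u$. So $w_u$ is optimal exactly when every derivative is at most $1+\alpha_u$, with equality on the support. This is (1). Since $Q_u(\Delta)>0$, we get $\ell_u>\bar d_\Delta\ge n/4$. ∎

## 3. Properties of the Monotone DRB Game

Section 3.1 describes the structure of an arbitrary equilibrium. Section 3.2 derives the routing lower bound, and Section 3.3 shows that it is tight. Section 3.4 interprets the results.

### 3.1 Equilibrium Structure

We begin with a single player.

**Lemma 3.1.** *There is an integer constant $A\ge1$ such that in every Nash equilibrium each node $u$ has an integer radius $R_u\in[1,\Delta]$ with the following properties.*

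- *(a) Both $\mu_u$ and $p_u(1)$ lie in $[R_u^{-k}/A,\;AR_u^{-k}]$.*
- *(b) $p_u(j)\le An^{-k}$ for all $j>R_u$.*
- *(c) $R_u\le AR_v$ for every neighbor $v$ of $u$.*
- *(d) If $R_u<\Delta$, then $u$ uses radius $R_u$.*

*Proof (Sketch).* Radii much smaller than $n$ contribute little distance, so they are used only if they nearly maximize reciprocity. Radii much larger than $\mu_u^{-1/k}$ cannot do so. Comparing each node with its neighbors gives the remaining bounds. The full proof is in Appendix B. ∎

Each player therefore resembles a Watts–Strogatz node with its own neighborhood size. Property (c) still allows this size to change exponentially fast across the grid. The next lemma, which is the core of the paper, is a much stronger constraint.

**Lemma 3.2.** *There is a constant $L>2$ such that the following holds in every Nash equilibrium, for every $t\in[L\sqrt n,\,n/L]$. If some node has radius at least $t$, then every node is within distance $Lt$ of a node of radius at least $t/2$.*

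*Proof (Sketch).* A player extends its radius to $R_u$ only if the outermost few layers of its ball reciprocate at rate about $\mu_u$. The nodes responsible have radius at least $R_u-O(1)$. Stepping repeatedly to a random such node gives a nearly symmetric random walk along which $\mu$ almost keeps its expectation. Since $\mu$ is bounded along the walk, the walk survives any fixed number of steps with probability bounded below, independently of that number.

If some node were far from all large radii, we could start the walk at the edge of the region of large radii. It would then have to stay in a half-space, where its survival probability tends to zero. The full proof is in Appendix C. ∎

Applying the lemma at several scales gives a dichotomy.

**Lemma 3.3.** *For every $\eta>0$ there is $C_\eta$ such that every Nash equilibrium satisfies at least one of the following.*

- *(i) Every node has radius at most $C_\eta\sqrt n$.*
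- *(ii) At most $\eta n^k$ nodes are within distance $2\sqrt n$ of a node of radius at most $\sqrt n$.*

*Proof (Sketch).* If (ii) fails, then each of the scales between $\sqrt n$ and the largest radius must occupy a constant fraction of the grid. There is room for only a constant number of them. The full proof is in Appendix D. ∎

### 3.2 Delivery Time at Equilibrium

We can now prove the main result.

**Theorem 3.4.** *The Nash equilibria of the monotone DRB game with exponents $0<\alpha_u\le\bar\alpha$ need $\Omega(n^{k/(2k+2)})$ steps.*

*Proof.* Call a target $z$ *hard*, with constant $C_0\ge1$, if one of the following holds.

- **(H1)** $p_v(j)\le C_0n^{-k}$ for all nodes $v$ and all $j>C_0\sqrt n$.
- **(H2)** $p_v(d(v,y))\le C_0n^{-k/2}$ for all $y$ with $d(y,z)\le\sqrt n$ and all $v\ne y$.

Corollary A.2 gives the lower bound for hard targets. It remains to show that all but an $\eta$ fraction of targets are hard, with a constant depending on $\eta$.

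In case (i) of Lemma 3.3, condition (H1) follows from Lemma 3.1(b). In case (ii), let $z$ be farther than $2\sqrt n$ from every node of radius at most $\sqrt n$, and let $d(y,z)\le\sqrt n$. If $R_v>\sqrt n$, then $p_v(1)\le An^{-k/2}$. If $R_v\le\sqrt n$, then $d(v,y)>R_v$, so $p_v(d(v,y))\le An^{-k}$. Thus (H2) holds. ∎

### 3.3 Equilibrium Existence and Tightness

**Theorem 3.5.** *Consider the homogeneous monotone DRB game with any fixed $\alpha>0$. There is $c>0$ such that for every integer $1\le R\le cn$ the game has a uniform Nash equilibrium*
$$p=\theta U_R+(1-\theta)U_\Delta\qquad\text{with }c\le\theta\le1-c.$$
*For $R=\lceil\sqrt n\rceil$, greedy routing between any two nodes takes $O(n^{k/(2k+2)})$ expected steps.*

*Proof (Sketch).* Radii below $R$ lose distance and gain no reciprocity. Above $R$, reciprocity is a convex function of mean distance, so it is optimal to mix the two extremes. For $R=\lceil\sqrt n\rceil$, the route must cross two ranges of missing scales, each of ratio about $\sqrt n$. The full proof is in Appendix E. ∎

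### 3.4 Implications

Among the power laws $\phi_r$ with $r\in\Sigma$, only $\phi_k$ puts at least inverse-logarithmic weight on both the shortest and the longest links. A player who wants both must also accept all intermediate lengths, and these make the network navigable. A player who can drop the intermediate lengths does so.

The players' interests can even oppose fast routing. The equilibrium of radius $R$ in Theorem 3.5 pays each player $\Theta(n^\alpha/R^k)$. Everyone thus prefers $R=1$ to the fastest equilibrium, by a factor $\Theta(n^{k/2})$. For $R=1$, Lemma A.1 with $\lambda=q_0$ gives the same $\Omega(n^{k/(k+1)})$ bound as for the random network.

## 4. Other Payoffs and Strategy Sets

Yang and Chen ask about other utility functions. For uniform equilibria, changing the form of the tradeoff does not help.

**Theorem 4.1.** *Allow all kernels, and let each player's payoff be any function of $(D_u,P_u)$ that is strictly increasing in both arguments. The function may depend on the player and on $n$. Then the uniform Nash equilibria need $\Omega(n^{k/(2k+2)})$ steps.*

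*Proof.* Let $p$ be the common kernel. The point $(D_u,P_u)$ is Pareto optimal in the convex hull of the points $(\bar d_j,Q_u(j))$. It therefore maximizes a nonzero linear function with nonnegative coefficients. If the coefficient of reciprocity is zero, then $p=U_\Delta$ and (H1) holds.

Otherwise there are $\mu>0$ and $s\ge0$ with $Q_u(j)\le\mu-s\bar d_j$ for all $j$, with equality on used radii. Since $Q_u(\Delta)>0$, we have $s\le4\mu/n$. Uniformity gives $p(1)=Q_u(1)\le\mu$ and $Q_u(j)\le1/B_j$.

If $\mu\le n^{-k/2}$, then (H2) holds for every target. If $\mu>n^{-k/2}$, then every used radius $j\le n/8$ satisfies $1/B_j\ge Q_u(j)\ge\mu/2$. Hence $j\le C\sqrt n$, and (H1) holds. Corollary A.2 completes the proof. ∎

One may object that arbitrary kernels give the players too much freedom. Liben-Nowell et al. [2005] found that about a third of LiveJournal friendships are independent of geography, and they modeled friendship probability as a constant plus a decaying term. Letting players choose this constant is already enough to lose navigability.

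**Theorem 4.2.** *Let $\Sigma'\subseteq\Sigma$ contain $k+\gamma$. Consider the DRB payoff with $0<\alpha_u\le\bar\alpha$ and the strategy set*
$$\{\theta\phi_r+(1-\theta)U_\Delta:\ \theta\in[0,1],\ r\in\Sigma'\}.$$
*The Nash equilibria of this game need $\Omega(n^\beta)$ steps, where $\beta=(1+1/k+1/\gamma)^{-1}$.*

*Proof (Sketch).* Unless all link probabilities are $O(n^{-k})$, the neighbors of the most local player choose $r>k$ and obtain their distance from the background. This choice propagates to all nodes. The full proof is in Appendix F. ∎

Finally, Theorem 3.4 needs some assumption on the shape of the distributions.

**Theorem 4.3.** *Suppose each player $u$ may choose any distribution on $V\setminus\{u\}$, with the DRB payoff and a common fixed $\alpha>0$. Then there is a Nash equilibrium in which greedy routing between any two nodes takes $O(\log^2n)$ expected steps.*

*Proof (Sketch).* The players coordinate on $O(\log n)$ exact offsets, which include powers of two along each axis. No other offset is reciprocated. The full proof is in Appendix G. ∎

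## 5. Discussion and Future Work

The DRB payoff selects the navigable exponent among power laws. Our results show that it does not select any navigable network among monotone distributions. An explanation based on distance and reciprocity therefore needs a separate reason for links of intermediate length.

Imperfect optimization is one possible reason, since our lower bound concerns exact equilibria. Let $p$ be the equilibrium of Theorem 3.5 with $R=1$, whose payoff is $\pi^*=\Theta(n^\alpha)$. Suppose everyone plays $(1-\varepsilon)p+\varepsilon\phi_k$ for a small $\varepsilon>0$. Each player then earns at least $(1-\varepsilon)^{\alpha+2}\pi^*$, and no deviation earns more than $\pi^*+\varepsilon\Delta^\alpha$. This is a $(1+O(\varepsilon))$-approximate equilibrium, and Kleinberg's analysis gives it routing time $O(\varepsilon^{-1}\log^2n)$. Its navigability comes from the links that are not optimized.

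Two questions remain open. Are all radii in an equilibrium within a constant factor of each other? Does a polynomial lower bound hold for non-uniform equilibria under the general payoffs of Theorem 4.1?

## Appendix

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $b_j$, $B_j$ | Number of nodes at distance $j$, and at distance $1,\dots,j$ |
| $U_j$, $\bar d_j$ | Uniform kernel of radius $j$, and its mean distance |
| $w_u(j)$ | Weight of $U_j$ in the kernel $p_u$ |
| $Q_u(j)$ | Reciprocity that $u$ would obtain from $U_j$ |
| $\mu_u$, $\ell_u$ | Parameters of the optimality condition (1) |
| $R_u$, $A$ | Radius of $u$, and the constant of Lemma 3.1 |

## A. Commonly Used Results

We use the following elementary facts.

- We have $b_j\le Cj^{k-1}$ for all $j$, and $b_j\ge cj^{k-1}$ for $j\le n/2$. Hence $B_j=\Theta(j^k)$ for $1\le j\le\Delta$.
- The means $\bar d_j$ are strictly increasing, with $\bar d_j\le j$ and $\bar d_\Delta\ge n/4$.
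- Every kernel satisfies $p(j)\le1/B_j$ and $p(1)\ge1/B_\Delta$.

Suppose $u$ plays a best response and uses radius $R$, and let $0\le s<R$ be an integer. Subtract $B_s$ times (1) at $s$ from $B_R$ times the equality at $R$. Since $B_R\bar d_R-B_s\bar d_s\le R(B_R-B_s)$ and $\ell_u\ge n/4$, we obtain the *annulus inequality*
$$\sum_{s<d(u,v)\le R}p_v(d(u,v))\ \ge\ \mu_u\Big(1-\frac{4R}{n}\Big)(B_R-B_s).\tag{2}$$

**Lemma A.1.** *Fix a target $z$, a length $\lambda\ge q_0$ and an integer $T\ge1$. Call a link* useful *if it is longer than $\lambda$ and ends within distance $\lambda T$ of $z$. Suppose each long-range link of each node is useful with probability at most $\delta$. Then from any source farther than $\lambda T$ from $z$, a decentralized algorithm delivers within $T$ steps with probability at most $qT\delta$.*

*Proof.* Reveal a node's links when it first receives the message. The first $T$ holders reveal at most $qT$ links, and each is useful with conditional probability at most $\delta$. Suppose none is useful and the message arrives within $T$ steps. By backward induction, it is within distance $i\lambda$ of $z$ at $i$ steps before arrival. The source is then within distance $\lambda T$ of $z$, a contradiction. ∎

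**Corollary A.2.** *For all $C_0\ge1$ and $\eta>0$ there is $c'>0$ with the following property for large $n$. If $z$ satisfies (H1) or (H2) and the source is uniformly random, then any decentralized algorithm delivers within $c'n^{k/(2k+2)}$ steps with probability at most $\eta$.*

*Proof.* Let $T=\lfloor c'n^{k/(2k+2)}\rfloor=o(\sqrt n)$. Take $\lambda=C_0\sqrt n$ under (H1), and $\lambda=q_0$ under (H2). In both cases Lemma A.1 applies with $\delta=C'T^kn^{-k/2}$, where $C'$ depends on $C_0$. Then $qT\delta\le qC'(c')^{k+1}\le\eta/2$ for small $c'$. As $\lambda T=o(n)$, the source is within distance $\lambda T$ of $z$ with probability $o(1)$. ∎

## B. Proof of Lemma 3.1

Fix $u$, and put $\rho=\mu_u^{-1/k}$ and $\omega=1/(2+2\bar\alpha)<1/2$. Since $\mu_u\ge Q_u(1)\ge1/B_\Delta$, we have $\rho\le n$.

Let $j\ge\rho$. We bound the contribution of nodes within distance $\rho$ by (1), and that of the others by $p_v(i)\le1/B_i$:
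$$B_jQ_u(j)\le\mu_uB_{\lfloor\rho\rfloor}+\sum_{\rho<i\le j}\frac{b_i}{B_i}\le C\big(1+\ln(j/\rho)\big).$$
Hence $Q_u(j)\le C\mu_u(\rho/j)^k(1+\ln(j/\rho))$. So there is a constant $C_1\ge1$ such that $Q_u(j)<\omega\mu_u$ for all $j>C_1\rho$. This has two consequences.

First, a used radius $j\le n/8$ has $Q_u(j)\ge\mu_u/2$ by (1), and so $j\le C_1\rho$.

Second, we have $2\omega\mu_u\le P_u=\sum_jw_u(j)Q_u(j)$, and every $Q_u(j)$ is at most $\mu_u$. So the radii up to $C_1\rho$ carry weight at least $\omega$. In particular,
$$p_u(1)=\sum_j\frac{w_u(j)}{B_j}\ge c\mu_u.$$

For any neighbors $u$ and $v$ it follows that
$$c\mu_v\le p_v(1)\le2k\,Q_u(1)\le2k\mu_u.$$
Using this in both directions gives $\mu_v=\Theta(\mu_u)$ and $p_u(1)=\Theta(\mu_u)$.

The radii up to $c_1\rho$ carry weight at most $p_u(1)B_{\lfloor c_1\rho\rfloor}\le Cc_1^k$. This is less than $\omega$ for a small constant $c_1$. Hence $u$ uses some radius in $(c_1\rho,C_1\rho]$.

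If $C_1\rho\le n/8$, let $R_u$ be the largest used radius not exceeding $n/8$. Otherwise let $R_u=\Delta$. In both cases $R_u=\Theta(\rho)$, which gives (a) and (c). Property (d) holds by definition. Every used radius above $R_u$ exceeds $n/8$, which gives (b). ∎

## C. Proof of Lemma 3.2

Fix a Nash equilibrium. Lemma 3.1 compares $p_v(1)$ with $\mu_v$ only up to a constant factor, which is too much to lose at every step of a walk. We first show that almost nothing is lost on average over a large cube. Write $W_x=x+\{-m,\dots,m\}^k$.

**Lemma C.1.** *For every $\varepsilon>0$ there is an integer $m\ge1$ such that, for large $n$, every $x$ and every nonempty $S\subseteq W_x$,*
$$\sum_{v\in S}p_v(2km)\le(1+\varepsilon)(2m+1)^k\max_{v\in S}\mu_v.$$

*Proof.* Identify $W_x$ with a cube in $\mathbb Z^k$, and put $\mu=\max_{v\in S}\mu_v$. Let $f(v)=p_v(2km)$ on $S$ and $f=0$ elsewhere. By Lemma 3.1(a), $f\le A^2\mu$.

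For $v\in S$ and $j\ge1$, the average of $f$ over $\{y:0<|y-v|_1\le j\}$ is at most $\mu$. Indeed, for $j\le2km$ it is at most $Q_v(j)\le\mu_v$, because kernels are non-increasing. For larger $j$ the sum of $f$ no longer grows.

For $0<\zeta<1$, consider the probability distribution
$$\kappa(y)=\Big(\frac{1-\zeta}{1+\zeta}\Big)^k\zeta^{|y|_1},\qquad y\in\mathbb Z^k.$$
Apart from its atom at $0$, it is a mixture of uniform distributions on punctured balls. Therefore $\kappa*f\le(1+A^2\kappa(0))\mu$ on $S$. The Fourier transform of $\kappa$ is a product of Poisson kernels, so the symmetric form $\langle g,\kappa*h\rangle$ is positive semidefinite.

Given $\delta\in(0,1)$, choose an integer $s$ such that $\kappa$ has mass at least $1-\delta$ on $\{-s,\dots,s\}^k$. Let $g$ be the indicator of $x+\{-m-s,\dots,m+s\}^k$. Then $\kappa*g\ge1-\delta$ on $W_x$, and $\kappa*g\le1$ everywhere. With $F=\sum f$, the Cauchy–Schwarz inequality gives
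$$(1-\delta)^2F^2\le\langle f,\kappa*g\rangle^2\le\langle f,\kappa*f\rangle\langle g,\kappa*g\rangle\le(1+A^2\kappa(0))\,\mu F\,(2m+2s+1)^k.$$
Choose $\delta$ and $1-\zeta$ small, which fixes $s$. Then choose $m$ large compared with $s$. ∎

The next lemma defines one step of the walk. The symbol $\dagger$ means that the walk is killed, and we set $\mu_\dagger=0$.

**Lemma C.2.** *For every $\varepsilon\in(0,1)$ there is an integer $K$ with the following property for large $n$. For every node $u$ with $4K\le R_u\le n/K$, there is a random pair $(Y,v)\in\mathbb Z^k\times(V\cup\{\dagger\})$ such that:*

- *(i) $R_u/2\le|Y|_1\le2R_u$, and the law of $Y$ is invariant under permutations and sign changes of the coordinates;*
- *(ii) if $v\ne\dagger$, then $d(v,u+Y)\le K$ and $R_v\ge R_u-K$;*
- *(iii) $\mathbb E\,\mu_v\ge(1-\varepsilon)\mu_u$.*

*Proof.* Take $m$ from Lemma C.1 for $\varepsilon/2$, and let $K\ge\max(8,2km)$. Write $R=R_u$. Let $\mathcal A$ be the set of nodes whose distance from $u$ lies in $(R-K,R]$. Define $\mathcal A^+$ in the same way with $(R-K-km,R+km]$. Then $|\mathcal A^+|\le(1+Cm/K)|\mathcal A|$.

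Let $S=\{y\in\mathcal A:R_y>R-K\}$. For $y\in\mathcal A\setminus S$ we have $d(u,y)>R_y$, so Lemma 3.1 gives
$$p_y(d(u,y))\le An^{-k}\le A^2\mu_u/K.$$
Node $u$ uses radius $R$, and $d(u,y)\ge2km$ for $y\in\mathcal A$. Monotonicity and (2) therefore give
$$\sum_{y\in S}p_y(2km)\ge\Big(1-\frac{4+A^2}{K}\Big)\mu_u|\mathcal A|.\tag{3}$$

Choose $x$ uniformly from $\mathcal A^+$, and let $Y$ be the shortest vector with $x=u+Y$. It is unique because $R+km<n/2$. Let $v$ maximize $\mu$ over $S\cap W_x$, and put $v=\dagger$ if this set is empty. Properties (i) and (ii) are immediate.

Each $y\in S$ lies in exactly $(2m+1)^k$ cubes $W_x$, and all their centers belong to $\mathcal A^+$. Summing Lemma C.1 for the sets $S\cap W_x$ over $x\in\mathcal A^+$ gives
$$\sum_{y\in S}p_y(2km)\le(1+\varepsilon/2)\,|\mathcal A^+|\,\mathbb E\,\mu_v.$$
Together with (3), this proves (iii) when $K$ is large enough. ∎

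*Proof of Lemma 3.2.* Define, in this order,
$$M=4^kA^{k+2},\qquad H=48M^2,\qquad J=4096\,k^2H^2M.$$
Take $K$ from Lemma C.2 for $\varepsilon=1/(2J)$, and let $L=\max(2kM^2J^2,\,MK,\,kKJ)$. For $t\in[L\sqrt n,n/L]$ and large $n$, we then have
$$4K\le KJ\le t/4,\qquad Mt\le n/K,\qquad (kn/t)KJ\le t.\tag{4}$$

**The starting node.** Fix a node $z$, and let $\|\cdot\|$ denote Euclidean distance on the torus. Let $u_0$ minimize
$$\Phi(u)=\|u-z\|+\frac{kn}{t}\max(t-R_u,0).$$
Some node has radius at least $t$, so $\Phi(u_0)\le kn/2$. Hence $R_{u_0}\ge t/2$. Put $a=\|u_0-z\|$. If $a<2M^2J^2t$, then $d(u_0,z)\le Lt$ and we are done. Suppose for a contradiction that $a\ge2M^2J^2t$.

Some neighbor of $u_0$ is strictly closer to $z$ in Euclidean distance. By the minimality of $\Phi(u_0)$, its radius is less than $t$. Lemma 3.1 now gives $R_{u_0}\le At$ and $\mu_0:=\mu_{u_0}\ge A^{-k-1}t^{-k}$. By the choice of $M$,
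$$R_v\ge t/4\ \Rightarrow\ \mu_v\le M\mu_0,\qquad\qquad R_v>Mt\ \Rightarrow\ \mu_v\le\mu_0/4.\tag{5}$$

**The walk survives.** Given $u_i$, draw $(Y_{i+1},u_{i+1})$ by Lemma C.2. Stop at the first time $\tau$ at which $u_\tau=\dagger$, or $R_{u_\tau}>Mt$, or $\tau=J$. Every visited node has radius at least $R_{u_0}-KJ\ge t/4$. By (4), the lemma therefore applies at each step before $\tau$.

Property (iii) gives $\mathbb E\,\mu_{u_\tau}\ge(1-\varepsilon)^J\mu_0\ge\mu_0/2$. By (5), $\mu_{u_\tau}$ is always at most $M\mu_0$, and it is at most $\mu_0/4$ when $\tau<J$. Consequently
$$\Pr(\tau=J)\ge\frac1{4M}.\tag{6}$$

**The walk stays in a half-space.** Write a shortest vector from $z$ to $u_0$ as $ae$, where $e$ is a unit vector. Let $Z_i=Y_1+\dots+Y_i\in\mathbb Z^k$, and fix $i<\tau$. Since $\Phi(u_i)\ge\Phi(u_0)$ and $R_{u_i}\ge R_{u_0}-KJ$, inequality (4) gives
$$\|u_i-z\|\ge a-(kn/t)KJ\ge a-t.$$
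Also $d(u_i,u_0+Z_i)\le KJ\le t$ and $|Z_i|_2\le2MJt$. Distance on the torus is at most the length of any lift, so
$$a-2t\le|ae+Z_i|_2\le a+\langle e,Z_i\rangle+\frac{|Z_i|_2^2}{2a}\le a+\langle e,Z_i\rangle+t.$$
Thus $\xi_i:=\langle e,Z_i\rangle/t\ge-3$ for all $i<\tau$.

**The contradiction.** By property (i), the process $\xi_i$ stopped at $\tau$ is a martingale with $\xi_0=0$. Its increments are at most $2M$ in absolute value, so it never falls below $-3-2M\ge-3M$. Each $Y$ has a scalar covariance matrix and satisfies $|Y|_1\ge t/8$. Hence each step taken has conditional variance
$$\frac{\mathbb E|Y|_2^2}{kt^2}\ge\frac{\mathbb E|Y|_1^2}{k^2t^2}\ge\frac1{64k^2}.$$

Let $\sigma$ be the earlier of $\tau$ and the first time that $\xi_i\ge H$. Then $|\xi_\sigma|\le2H$. Optional stopping gives
$$\Pr(\xi_\sigma\ge H)\le\frac{3M}{H},\qquad \mathbb E\,\sigma\le64k^2\,\mathbb E\,\xi_\sigma^2\le256k^2H^2.$$
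If $\tau=J$, then $\xi_\sigma\ge H$ or $\sigma=J$. By Markov's inequality,
$$\Pr(\tau=J)\le\frac{3M}{H}+\frac{256k^2H^2}{J}=\frac1{8M}.$$
This contradicts (6). ∎

## D. Proof of Lemma 3.3

We first show that a radius cannot occur in isolation.

**Lemma D.1.** *In a Nash equilibrium, suppose $R=R_u\le n/(8A^2)$. Then at least $cR^k$ nodes $v$ within distance $R$ of $u$ satisfy $R/2<R_v\le4A^2R$.*

*Proof.* The annulus $R/2<d(u,v)\le R$ contains $\Theta(R^k)$ nodes. By (2), the average of $p_v(d(u,v))$ over it is at least $\mu_u/2\ge R^{-k}/(2A)$. By Lemma 3.1, a node of the annulus with $R_v\le R/2$ or $R_v>4A^2R$ contributes at most $R^{-k}/(4A)$. Each remaining node contributes at most $2^kAR^{-k}$. The remaining nodes thus form at least a $1/(2^{k+2}A^2)$ fraction of the annulus. ∎

*Proof of Lemma 3.3.* Let $X$ be the set of nodes within distance $2\sqrt n$ of a node of radius at most $\sqrt n$. Suppose (ii) fails, so that $|X|>\eta n^k$. Consider any $t$ with $L\sqrt n\le t\le n^{2/3}$ such that some node has radius at least $t$.

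For $x\in X$, choose $y$ with $d(x,y)\le2\sqrt n$ and $R_y\le\sqrt n<t/2$. By Lemma 3.2, a grid path of length at most $Lt$ leads from $y$ to a node of radius at least $t/2$. The first such node on the path has radius at most $At/2$, by Lemma 3.1(c). Applying Lemma D.1 to it, we find at least $ct^k$ nodes within distance $Ct$ of $x$ that belong to
$$N_t=\{v:\ t/4<R_v\le2A^3t\}.$$
Each node is within distance $Ct$ of only $O(t^k)$ nodes. Double counting gives $|N_t|\ge c_2|X|>c_2\eta n^k$, with $c_2$ independent of $t$ and $\eta$.

Let $I=\lceil1/(c_2\eta)\rceil$, and put $t_i=(8A^3)^iL\sqrt n$ for $0\le i\le I$. For large $n$, all these values are at most $n^{2/3}$. The sets $N_{t_i}$ are pairwise disjoint. If some radius were at least $t_I$, they would together contain more than $n^k$ nodes. So (i) holds with $C_\eta=(8A^3)^IL$. ∎

## E. Proof of Theorem 3.5

**Equilibrium.** If everyone plays $\theta U_R+(1-\theta)U_\Delta$, then
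$$Q(j)=\frac{\theta}{B_{\max(j,R)}}+\frac{1-\theta}{B_\Delta}.$$
The segment from $(\bar d_{j-1},1/B_{j-1})$ to $(\bar d_j,1/B_j)$ has slope
$$-\frac1{B_{j-1}(j-\bar d_{j-1})}=-\frac1{\sum_{i<j}b_i(j-i)},$$
which increases with $j$. So the points $(\bar d_j,Q(j))$ with $j\ge R$ lie on or below the line through the points for $j=R$ and $j=\Delta$. The points with $j<R$ also lie below it, because the line is decreasing and $Q(j)=Q(R)$.

Put $a=1/B_R-1/B_\Delta$. The line has slope $-s$, where $s=\theta a/(\bar d_\Delta-\bar d_R)$. Thus $Q(j)+s\bar d_j$ is maximal at both used radii. If $\alpha P=sD$, these quantities are proportional to the partial derivatives in the proof of Lemma 2.1, and the profile is an equilibrium.

Here $P=1/B_\Delta+\theta^2a$ and $D=\bar d_\Delta-\theta(\bar d_\Delta-\bar d_R)$. The condition $\alpha P=sD$ becomes
$$(1+\alpha)\theta^2-\frac{\bar d_\Delta}{\bar d_\Delta-\bar d_R}\,\theta+\frac{\alpha B_R}{B_\Delta-B_R}=0.$$
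As $R/n\to0$, the left side tends to $(1+\alpha)\theta^2-\theta$. For small $R/n$ there is therefore a root near $1/(1+\alpha)$, as required.

**Routing.** Let $R=\lceil\sqrt n\rceil$ and $T=n^{k/(2k+2)}$, so that $T^{k+1}=n^{k/2}$. Greedy routing strictly decreases the distance $x$ to the target. Each holder therefore has fresh links. We distinguish four ranges.

1. If $x>RT$, a link lands within distance $RT$ of the target with probability at least $c(RT/n)^k\ge c/T$.
2. If $R/2<x\le RT$, consider the ball of radius $R/4$ around the node $\lfloor R/2\rfloor$ steps along a shortest path to the target. A link lands in it with probability at least $c$, and then $x$ decreases by at least $R/4-1$.
3. If $T<x\le R/2$, the ball of radius $T$ around the target is within distance $R$ of the holder. A link lands in it with probability at least $c(T/R)^k=\Omega(1/T)$.
4. If $x\le T$, at most $T$ steps remain.

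The expected time in each range is $O(T)$. ∎

## F. Proof of Theorem 4.2

We use two facts about power laws.

- If $r\ge k+\gamma$, then $\phi_r(1)\ge c_3$ for a constant $c_3>0$, and the mass beyond distance $\lambda$ is at most $C\lambda^{-\gamma}$.
- If $r\le k$, then $\phi_r(1)\le C/\ln n$. Any ball of fixed radius then has mass $o(1)$, so $\sum_jb_j\phi_r(j)j^{-\gamma}=o(1)$, uniformly in $r$.

Fix an equilibrium and let $h=\max_vp_v(1)$. Every kernel in it satisfies $p_v(j)\le hj^{-\gamma}+1/B_\Delta$. Hence $U_\Delta$, and every strategy with $r\le k$, obtains reciprocity at most
$$P^*=o(h)+1/B_\Delta.$$

Suppose $h\ge C_2n^{-k}$ for a large constant $C_2$, and put $c_0=c_3/(1+2\bar\alpha)\le1$. Let $u$ have a neighbor $v$ with $p_v(1)\ge c_0h$. The deviation $(\theta,r)=(1/2,k+\gamma)$ gives $u$ distance at least $\bar d_\Delta/2$ and reciprocity at least $c_3c_0h/2$. No kernel has mean distance above $\bar d_\Delta$, so
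$$P_u\ge2^{-\bar\alpha-1}c_3c_0h\ge2P^*$$
when $C_2$ and $n$ are large. Thus $r_u>k$, $\theta_u>0$ and $P_u\ge2Q_u(\Delta)$.

If $\theta_u<1$, then increasing it cannot help, so
$$0\ge\frac{\partial\ln\pi_u}{\partial\theta_u}\ge\frac{P_u-Q_u(\Delta)}{\theta_uP_u}-\frac{\alpha_u\bar d_\Delta}{D_u}\ge\frac1{2\theta_u}-\frac{\bar\alpha}{1-\theta_u}.$$
In every case $\theta_u\ge1/(1+2\bar\alpha)$. Hence $p_u(1)\ge c_0\ge c_0h$, and the argument applies again to the neighbors of $u$. Starting from a node that attains $h$, we conclude that $r_u\ge k+\gamma$ for all $u$.

So either $h<C_2n^{-k}$, or all exponents are at least $k+\gamma$. In both cases Lemma A.1 applies with
$$\delta=C\lambda^{-\gamma}+C(\lambda T/n)^k.$$
Take $\lambda=n^{\beta/\gamma}$ and $T=\lfloor c'n^\beta\rfloor$. Then $\lambda T=o(n)$ and $qT\delta\le C(c'+(c')^{k+1})$, which is arbitrarily small for small $c'$. ∎

## G. Proof of Theorem 4.3

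Write $|y|=d(0,y)$ and $\nu=\alpha/(1+\alpha)$. Fix constants $\nu_1,\nu_2$ with $\max(\nu,2/3)<\nu_1<\nu_2<1$. Let $E_1$ consist of the offsets $\pm2^ie_s$ with $1\le2^i\le n/4$, where $e_1,\dots,e_k$ are the coordinate vectors. Let $E_2=-E_2$ be a set of $\Theta(\log n)$ offsets with lengths in $[\nu_1\Delta,\nu_2\Delta]$. Put $E=E_1\cup E_2$.

For $\ell\ge\Delta$, let every player $u$ link to $u+y$ with probability
$$p(y)=\mu\,(1-|y|/\ell)\quad\text{for }y\in E,$$
and with probability zero for $y\notin E$. Here $\mu$ is the normalizing factor. The factors $1-|y|/\ell$ are bounded below on $E$, so each offset in $E$ has probability $\Theta(1/\log n)$.

If $|E_2|/|E_1|$ is at least a large enough constant, the mean length $D(\ell)$ lies in $(\nu\Delta,\Delta]$ for all $\ell\ge\Delta$. By continuity, some $\ell\in(\Delta,\Delta/\nu]$ satisfies $D(\ell)=\nu\ell$. Fix this $\ell$. The reciprocity is then
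$$P=\sum_yp(y)^2=\mu(1-D/\ell)=\frac{\mu}{1+\alpha}.$$
The derivative of $\ln\pi_u$ with respect to the probability of offset $y$ is
$$\frac{\alpha|y|}{D}+\frac{p(-y)}{P}=(1+\alpha)\Big(\frac{|y|}{\ell}+\frac{p(y)}{\mu}\Big).$$
It equals $1+\alpha$ on $E$ and is smaller elsewhere. By concavity, the profile is a Nash equilibrium.

At distance $x\ge1$ from the target, some coordinate differs by at least $x/k$. Some offset in $E_1$ therefore reduces the distance by at least $x/(4k)$, and the holder has this link with probability $\Omega(1/\log n)$. After $O(\log n)$ such successes the message arrives, so the expected time is $O(\log^2n)$. ∎
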